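# Pairwise Affinities Suffice to Separate Nearby Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ points sampled within distance $\tau$ of several disjoint smooth $d$-dimensional surfaces in $\mathbb R^D$. Spectral clustering based on pairwise distances is known to succeed when the gap between clusters exceeds the spacing of the data. Arias-Castro, Chen and Lerman went below that spacing by using affinities among about $\log N$ points at a time. We show that the ordinary Gaussian affinity matrix already contains the information needed, in eigenvectors that are usually discarded. Keeping these eigenvectors, after a slight random perturbation of the data if $\tau$ is very small, gives exact recovery at a gap of order
$$(\log N/N)^{2/d}\ \vee\ \tau^{1-d/(2D)}(\log N/N)^{1/D}.$$
This is minimax optimal when $\tau=0$. It is polynomially smaller than the higher-order guarantee when $\tau=N^{-\beta}$ with $0<\beta<2/d$. The result covers any number of hypersurfaces, any two surfaces, and in general any arrangement in which no three surfaces pass close to one another at an angle. That exception cannot be removed for our method. We also show that, among outliers, the leverage scores of every positive semidefinite kernel are insensitive to clusters of size much below $N^{d/D}$.

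## 1 Introduction

Data often concentrate near several low-dimensional surfaces, and the first task is then to group the points by surface. The standard tool is spectral clustering (SC), in the form given by Ng, Jordan and Weiss [19]. It builds a matrix of affinities from pairwise distances and extracts its leading eigenvectors. When two surfaces are closer to each other than neighboring sample points are, affinities across clusters are as large as affinities within clusters, and SC breaks down.

Arias-Castro, Chen and Lerman [2] showed that the problem remains solvable in this regime. Their higher-order spectral clustering (HOSC) measures how close $m$ nearby points are to an affine subspace, with $m$ growing almost like $\log N$. They justified this added complexity on two grounds: HOSC needs less separation than SC, and it withstands more outliers.

We ask whether these two advantages really require higher-order affinities. For separation, the answer is no, apart from one type of configuration. The limitation of SC comes from truncating the spectrum. With more eigenvectors, the pairwise Gaussian affinity matches the guarantee for HOSC on noiseless data and improves on it for noisy data. For outliers we prove a result in the opposite direction.

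### 1.1 Extended Spectral Clustering (ESC)

Consider two parallel lines at distance $\delta$, and the affinity $\exp(-\|x-x'\|^2/\epsilon^2)$ with $\epsilon\gg\delta$. The affinity is the product of a Gaussian kernel along the lines and a $2\times2$ matrix with entries $1$ and $e^{-\delta^2/\epsilon^2}$. In the population limit, there are therefore eigenfunctions that take opposite signs on the two lines. Their eigenvalues are of order $\delta^2/\epsilon^2$ or less.

Such eigenvalues are far smaller than the sampling fluctuations of the matrix, so perturbation theory says nothing about them. We will show that the corresponding part of the empirical spectrum is nevertheless informative. This leads to the following algorithm.

> **Algorithm 1: Extended Spectral Clustering (ESC)**
>
> **Input:** points $x_1,\dots,x_N$; scale $\epsilon$; cutoff $\lambda$; dither radius $\tau'\ge0$; number of clusters $K$.
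>
> 0. If $\tau'>0$, add to each point an independent vector, uniform in the ball of radius $\tau'$.
> 1. Compute $W_{ij}=\exp(-\|x_i-x_j\|^2/\epsilon^2)$, including $W_{ii}=1$.
> 2. Compute $Z_{ij}=W_{ij}/(D_iD_j)^{1/2}$, where $D_i=\sum_jW_{ij}$.
> 3. Extract $U=[u_1,\dots,u_M]$, orthonormal eigenvectors of $Z$ for all eigenvalues that are at least $\lambda$.
> 4. Scale the rows of $U$ to unit length, obtaining $v_1,\dots,v_N\in\mathbb R^M$.
> 5. Apply single linkage to $v_1,\dots,v_N$ until $K$ groups remain.

Steps 1–4 are those of SC, except that the diagonal is kept and $M$ is much larger than $K$. Single linkage replaces $K$-means. Step 0 is used only when the data are almost noiseless. The algorithm does not fit subspaces or estimate tangents.

### 1.2 Generative Model

We use the model of [2], for surfaces without boundary. Let $S_1,\dots,S_K\subset(0,1)^D$, with $K\ge2$, be compact connected $C^2$ submanifolds of dimension $1\le d<D$, each with reach at least $1/\kappa$. Assume that
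$$\operatorname{dist}(S_k,S_\ell)\ge\delta\qquad\text{for all }k\ne\ell .$$
The cluster $\mathcal X_k$ consists of $N_k$ independent points, uniform in the $\tau$-neighborhood of $S_k$ in $\mathbb R^D$, or uniform on $S_k$ if $\tau=0$. We call $\tau$ the jitter and $\delta-2\tau$ the gap. We assume that $N_k\le\zeta N_\ell$ for all $k,\ell$, and let $N=\sum_kN_k$. The quantities $d,D,K,\kappa,\zeta$ are fixed, while $\tau$, $\delta$ and the surfaces may vary with $N$. As in [2], the parameters $d,\tau,K$ are known. A method is *perfectly accurate* if it returns the partition $\mathcal X_1,\dots,\mathcal X_K$.

Let $T_s$ be the linear tangent space at a point $s$ of one of the surfaces. Let $P_s$ be the orthogonal projection onto $T_s$, and $P_s^\perp=I-P_s$. We fix a further constant $\kappa'$ and say that the surfaces have *no skew triple at radius $r$* if the following holds.

**(G)** Whenever $s_1,s_2,s_3$ lie on three distinct surfaces and are within distance $r$ of one another, $\|P_{s_1}-P_{s_2}\|\le\kappa'\|s_1-s_2\|^{1/2}$.

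This condition is void when $K=2$, or when no three surfaces come close at the same place. When $D=d+1$ it holds automatically, at every radius, for a suitable $\kappa'$ (Lemma 1). In particular, it places no restriction on curves in the plane or on surfaces in $\mathbb R^3$.

### 1.3 Performance in terms of Separation and Robustness

#### 1.3.1 Performance of SC and HOSC

Write $\vee$ for maximum and $\wedge$ for minimum, and define
$$\mathrm{sep}_N(d)=\Big(\frac{\log N}N\Big)^{1/d}\vee\ \tau^{1-d/D}\Big(\frac{\log N}N\Big)^{1/D}.$$
This is the order of the largest distance from a point to its nearest neighbor in the same cluster. SC with a compactly supported kernel is accurate when $\delta-2\tau\gg\mathrm{sep}_N(d)$ [1]. The main result of [2] is that HOSC is accurate when
$$\delta-2\tau\gg\big(\tau\wedge\mathrm{sep}_N(d)\big)\vee\mathrm{sep}_N(d)^2. \tag{1}$$
Once $\tau$ reaches $(\log N/N)^{1/d}$, this is no better than the condition for SC.

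#### 1.3.2 Performance of ESC

Our main result is that, in the absence of skew triples, ESC is accurate when
$$\delta-2\tau\ \ge\ C_*\,\mathrm{sep}_N(d/2), \tag{2}$$
for a constant $C_*$. This is the classical pairwise condition with the intrinsic dimension halved. It is never more demanding than (1). For curves in the plane, the three guarantees require the following gaps, up to logarithmic factors.

| Jitter $\tau$ | SC | HOSC | ESC |
|---|---|---|---|
| $0$ | $N^{-1}$ | $N^{-2}$ | $N^{-2}$ |
| $N^{-3/2}$ | $N^{-1}$ | $N^{-3/2}$ | $N^{-13/8}$ |
| $N^{-1}$ | $N^{-1}$ | $N^{-1}$ | $N^{-5/4}$ |
| $N^{-1/2}$ | $N^{-3/4}$ | $N^{-3/4}$ | $N^{-7/8}$ |

The reason is that the embedding is anisotropic, although the kernel is not. On a tube of radius $\sigma$ around a hypersurface, it measures tangential displacements in units of $\sqrt\sigma$ and normal displacements in units of $\sigma$ (Theorem 2). HOSC builds this parabolic scaling into its affinity. The Gaussian eigenvectors produce it on their own.

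The situation with outliers is different. When $\tau=0$, the known guarantees require clusters of size about $N^{d/D}$ for pairwise degrees [1], and about $N^{d/(2D-d)}$ for HOSC [2]. We show that leverage scores, the usual outlier scores derived from the full spectrum, run into the same barrier $N^{d/D}$ whatever the kernel (Proposition 4).

#### 1.3.3 Other Methods

To our knowledge, earlier guarantees for spectral clustering with a radial affinity in this model all require a gap at least as large as the spacing of the data. A threshold at that scale was recently proved for mutual nearest-neighbor graphs [16]. Work on multi-manifold clustering after [2] has put additional geometry into the affinity, through local principal components [3] or angle-constrained paths [12]; see also [9] for rates of spectral convergence. Those methods are aimed at intersecting surfaces, which we do not treat.

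Several of our ingredients have precedents. Eigenvectors beyond the first $K$ are used for mixtures in [23] and for geometric graphs in [4]. Polynomials that vanish on some clusters and not on others are the basis of generalized PCA [25]. The link between small kernel eigenvalues and polynomials appears in the flat limit [5], and Belkin [6] observed that approximation theory controls such eigenvalues better than concentration does. The row norms of $U$ are related to Christoffel functions [17, 20]. Lemma 4 is in the spirit of tangential Markov inequalities [7], although our surfaces are only $C^2$. Lemma 5 uses the norming-set argument of [15].

### 1.4 Computational Considerations

ESC requires one eigendecomposition of an $N\times N$ matrix and one minimum spanning tree. The eigenvalues it retains are bounded below by a fixed negative power of $N$. That power grows with $K$, so extended precision may be needed in practice. The results here are theoretical. We have not optimized the constants, and we report no experiments.

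### 1.5 Content

Section 2 states the guarantees for ESC, describes the embedding, and treats skew triples and outliers. Section 3 discusses extensions. The proofs are in the Appendix.

## 2 Theoretical Guarantees

Fix $a\ge2^K$ and a constant $A\geq1$. We run ESC with
$$\sigma_N=A\Big(\frac{\log N}N\Big)^{2/d},\qquad \tau'=\sigma_N\mathbf 1_{\{\tau<\sigma_N\}},\qquad\sigma=\tau+\tau',\qquad\epsilon^2=\sigma\log\frac1\sigma,\qquad\lambda=\sigma^a. \tag{3}$$
After Step 0, every point is within $\sigma$ of its surface. In all statements about ESC, $A$ is a large enough constant, $\tau$ is at most a small enough constant, and $N$ is large enough. These thresholds, and the constants $c,C,C_*$, depend only on $d,D,K,\kappa,\kappa',\zeta,a$.

**Theorem 1.** *Consider the model of Section 1.2, and assume (G) at radius $\sigma^{1/4}$. If*
$$\delta-2\tau\ \ge\ C_*\left[\Big(\frac{\log N}N\Big)^{2/d}\vee\ \tau^{1-d/(2D)}\Big(\frac{\log N}N\Big)^{1/D}\right],$$
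*then ESC with the parameters (3) is perfectly accurate with probability at least $1-1/N$.*

Without jitter, no method of any order can improve on this rate.

**Proposition 1.** *Let $\tau=0$, $K=2$, $N_1=N_2$, and let $\kappa$ be large enough. There is $c>0$ such that, for $\delta=c(\log N/N)^{2/d}$, the worst-case probability that a method is perfectly accurate tends to zero, uniformly over methods.*

We do not claim that (2) is optimal for larger $\tau$. The estimation rates in [13] suggest that likelihood-based procedures can do better there.

### 2.1 The Geometry of the Embedding

For $x$ within $\sigma$ of $S_k$, let $T_x$ and $P_x$ be the tangent space and the projection at the nearest point of $S_k$. Define the norm
$$|v|_x=\left(\frac{\|P_xv\|^2}{\sigma}+\frac{\|P_x^\perp v\|^2}{\sigma^2}\right)^{1/2}.$$
From now on, $x_1,\dots,x_N$ denote the points after Step 0.

**Theorem 2.** *Consider the model of Section 1.2 with $\delta>2\sigma$, and the parameters (3). With probability at least $1-1/N$, the number of eigenvectors satisfies $c\,\sigma^{-d/2}\le M\le C\sigma^{-d/2}$, and for all $i,j$,*
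$$\|v_i-v_j\|\le C\big(1\wedge|x_j-x_i|_{x_i}\big).$$
*If $D=d+1$, then on the same event, for all $i,j$,*
$$\|v_i-v_j\|\ge c\big(1\wedge|x_j-x_i|_{x_i}\big).$$

For hypersurfaces, the embedding thus computes, up to constant factors, the local distance one would use if the true tangent spaces were given.

### 2.2 When Three Clusters are Skew

Without (G), ESC still works at separations polynomially smaller than the spacing of noiseless data.

**Proposition 2.** *Consider the model of Section 1.2, without (G). If $\delta\ge C_*\sigma^{K/(2K-2)}$, then ESC with the parameters (3) is perfectly accurate with probability at least $1-1/N$. For $\tau=0$, the required separation is of order $(\log N/N)^{K/((K-1)d)}$.*

However, (G) cannot be dropped from Theorem 1.

**Proposition 3.** *Let $d=1$, $D=K=3$, $\tau=0$, and let $\kappa$ be large enough. For every fixed $\Theta\ge3$ there are three curves, separated by $\delta=\Theta\sigma$, on which ESC with the parameters (3) fails with probability tending to one.*

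The guarantee (1) for HOSC needs no such condition.

### 2.3 When Outliers are Present

Let $\mathsf k$ be any measurable positive semidefinite kernel on $[0,1]^D$ with $\mathsf k(x,x)\le1$, and let $0<\lambda\le1$. Both may depend on $N$. With $W_{ij}=\mathsf k(x_i,x_j)$, the *leverage* of $x_i$ is
$$H_i=\big[W(W+\lambda I)^{-1}\big]_{ii}.$$
This is the squared length of the $i$th row of the spectral embedding, with a smooth cutoff at $\lambda$.

Let $S$ be a flat $d$-dimensional disc of radius $1/4$, with center uniform in $[1/4,3/4]^D$ and uniformly random orientation. The data consist of $n$ inliers $x_1,\dots,x_n$, uniform on $S$, and $N_0$ outliers, uniform in $[0,1]^D$. For an inlier, let $H_i^0$ be the leverage it would have if all the other inliers were deleted. Then $H_i\le H_i^0$, and $H_i^0$ is the score of a lone point among pure noise.

**Proposition 4.** *Let $L_0=\log(1+3N/\lambda)$. For every $\mathsf k$, $\lambda$ and $N$, there is $N_0\in[N,2N]$ such that, for all $n$,*
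$$\mathbb E\big[H_1^0-H_1\big]\le C L_0\,n\Big(\frac{L_0}N\Big)^{d/D},\qquad\mathbb E\Big[\frac{H_1^0-H_1}{H_1^0}\,\mathbf 1_{\{\max_{i\le n}H_i^0\le1/2\}}\Big]\le C\,n\Big(\frac{L_0}N\Big)^{d/D},$$
*where $C$ depends only on $d$ and $D$, and $0/0=0$.*

Suppose that $\lambda$ is at least a fixed negative power of $N$ and that $n\le N^{d/D}/(\log N)^2$. Then the leverage of a typical inlier is asymptotically unaffected by the rest of its cluster. The second bound gives the same conclusion in relative terms when the leverages are small. The result concerns leverage scores only. It could not cover every function of $W$, since the Gaussian matrix determines the data up to isometry.

## 3 Extensions

The following variants need no change in the arguments.

- *Sampling.* In Theorems 1 and 2, the distribution enters only through Lemma 3. Any density within constant factors of the uniform one may be used.
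- *Normalization.* We use only that the degrees are of order $N\epsilon^d$. The matrix $W/(N\epsilon^d)$ may therefore replace $Z$.
- *Cutoff.* In Theorem 1 it is enough that $a\ge2^{K'}$, where $K'\ge2$ bounds the number of surfaces within $\sigma^{1/4}$ of any one point.

We leave open the case of surfaces with boundary and the best exponent in Proposition 2. We also do not know whether ESC benefits from smoothness beyond $C^2$. The line $y=0$ and the parabola $y=\delta+u^2$ meet at the complex points $u=\pm i\sqrt\delta$, which suggests that in the worst case it does not.

## Appendix A: Preliminaries

We write
$$\rho=\sqrt\sigma,\qquad L=\log(1/\sigma),\qquad\omega=L^{d/4},$$
so that $\epsilon=\rho\sqrt L$ and $(\epsilon/\rho)^d=\omega^2$. By (3), $N\rho^d\ge A^{d/2}\log N$. Let $\Omega_k=\{x:\operatorname{dist}(x,S_k)\le\sigma\}$ and $\Omega=\bigcup_k\Omega_k$. We assume $\delta>2\sigma$, so these tubes are disjoint. Note that
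$$\|v\|/\rho\le|v|_x\le\|v\|/\sigma .$$
In Appendices A and B, the generic constants $c,C$ **do not depend on $A$ or $C_*$**. We write $\asymp$ for equality up to such constants, and take $\sigma$ as small as needed.

### A.1 Some Geometrical Results

We use standard consequences of the bound on the reach [11, 10]. Let $S$ be one of the surfaces and let $s,s'\in S$. Then
$$\|P_s^\perp(s'-s)\|\le C\|s'-s\|^2,\qquad\|P_s-P_{s'}\|\le C\|s'-s\|.$$
The volume of $S\cap B(s,t)$ is at most $Ct^d$, and is at least $ct^d$ for $t\le1$. With $s$ as origin, $S$ contains the graph of a function $g$ from the ball of radius $c$ in $T_s$ to $T_s^\perp$. This function and its derivative vanish at $0$, and its second derivatives are bounded by $C$.

It follows that, for $x,z\in\Omega_k$, $t\in S_k$ and $v\in\mathbb R^D$,
$$\|P_t^\perp(z-t)\|\le C(\sigma+\|z-t\|^2),\qquad|z-x|_x\le C(1+\|z-x\|/\rho)^2, \tag{4}$$
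$$\operatorname{dist}(x+v,S_k)\le\operatorname{dist}(x,S_k)+\|P_x^\perp v\|+C\|P_xv\|^2. \tag{5}$$

**Lemma 1.** *If $D=d+1$, then $\|P_s-P_t\|\le C\|s-t\|^{1/2}$ for all $s\in S_k$ and $t\in S_\ell$ with $k\ne\ell$.*

*Proof.* Let $\Delta=\|s-t\|$, which we may assume to be small, and let $\theta=\|P_s-P_t\|$. Let $\nu$ be a unit normal at $s$. There is a unit vector $e\in T_t$ with $\langle e,\nu\rangle=\theta$. The surface $S_\ell$ contains a continuous curve of the form $t+re+O(r^2)$, $|r|\le\sqrt\Delta$. Its height above the local graph of $S_k$ is $\theta r+O(\Delta)$. The surfaces are disjoint, so this height does not change sign. Hence $\theta\sqrt\Delta\le C\Delta$. ∎

For $x,y\in\Omega$, define the norm
$$|v|_{x,y}=\min\{|v'|_x+|v''|_y:\ v=v'+v''\}.$$
It satisfies $\|v\|/\rho\le|v|_{x,y}\le|v|_x\wedge|v|_y$.

**Lemma 2.** *If $x\in\Omega_k$ and $y\in\Omega_\ell$ with $k\ne\ell$, then $|y-x|_{x,y}\ge c\,\big(1\wedge(\delta-2\sigma)/\sigma\big)$.*

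*Proof.* Suppose that $y-x=v'+v''$ with $|v'|_x+|v''|_y=r\le1$. By (5), the point $x+v'=y-v''$ is within $\sigma+Cr\sigma$ of both $S_k$ and $S_\ell$. Hence $\delta\le2\sigma+2Cr\sigma$. ∎

### A.2 Large Deviations Bounds

Let $D'=D$ if $\tau'=0$, and $D'=2D$ otherwise. For a large constant $C_0$, let
$$\gamma_N=C_0\Big(\frac{\log N}{N\rho^d}\Big)^{1/D'}\le C_0A^{-d/(4D)}.$$
We can make $\gamma_N$ smaller than any given constant by increasing $A$.

**Lemma 3.** *With probability at least $1-1/N$, the following hold.*

*(a) For all $k$, all $x\in\Omega_k$ and all $\gamma\in[\gamma_N,1]$, the ellipsoid $\{z:|z-x|_x\le\gamma\}$ contains at least $cN\rho^d\gamma^{D'}$ points of $\mathcal X_k$.*

*(b) Every ball of radius $t\ge\rho$ contains at most $CNt^d$ points.*

*(c) $D_i\asymp N\epsilon^d$ for all $i$.*

*Proof.* Let $\Psi_k$ be the law of a point $X$ of $\mathcal X_k$ after Step 0. Ellipsoids form a class of finite VC dimension. By the relative deviation inequalities of Vapnik and Chervonenkis [8, Thm. 5.1], with probability at least $1-1/N$,
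$$\tfrac12N_k\Psi_k(E)-C\log N\le\#(\mathcal X_k\cap E)\le2N_k\Psi_k(E)+C\log N$$
for all $k$ and all ellipsoids $E$. It remains to estimate $\Psi_k$.

Write $X=s'+w'+\xi$, where $s'\in S_k$, the vector $w'\perp T_{s'}$ is the jitter, and $\xi$ is the dither. The Jacobian of normal coordinates is bounded above and below. So, up to constant factors in the density, $s'$ is uniform on $S_k$ and $w'$ is uniform in the normal ball of radius $\tau$.

Let $x=s+w$, with $s\in S_k$, $w\perp T_s$ and $\|w\|\le\sigma$. Consider the event
$$\|s'-s\|\le c_1\gamma\rho,\qquad\|w'-(\tau/\sigma)P_{s'}^\perp w\|\le c_1\gamma\tau,\qquad\|\xi-(\tau'/\sigma)w\|\le c_1\gamma\tau'.$$
Its probability is at least $c\rho^d\gamma^{D'}$. On this event, $X-x$ differs from $s'-s$ by a vector of length at most $Cc_1\gamma\sigma$, and $|s'-s|_x\le Cc_1\gamma$. Hence $|X-x|_x\le\gamma$ if $c_1$ is small. This gives (a) when $C_0$ is large.

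Since $\|X-s'\|\le\sigma$, a ball of radius $t\ge\rho$ has mass at most $Ct^d$. This gives (b), and the upper bound in (c) follows by summing over dyadic shells. A ball of radius $\epsilon$ centered in $\Omega_k$ has mass at least $c\epsilon^d$, which gives the lower bound in (c). ∎

### A.3 A Bernstein Inequality on Thin Tubes

Let $\mathcal H$ be the reproducing kernel Hilbert space of $\exp(-\|x-y\|^2/\epsilon^2)$ on $\mathbb R^D$. We use two standard facts [24, 26]. First,
$$\|f\|_{\mathcal H}^2=c_D\,\epsilon^{-D}\int|\hat f(\xi)|^2e^{\epsilon^2\|\xi\|^2/4}\,d\xi. \tag{6}$$
Second, each $f\in\mathcal H$ extends to an entire function on $\mathbb C^D$, with
$$|f(z)|\le\|f\|_{\mathcal H}\exp(2\|\operatorname{Im}z\|^2/\epsilon^2). \tag{7}$$

The next lemma is the key estimate. The function in it may be polynomially large off the tube. Even so, its variation on the tube is controlled at the parabolic scale, with no logarithmic loss.

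**Lemma 4.** *Suppose that $\|f\|_{\mathcal H}\le\lambda^{-1/2}$ and $|f|\le1$ on $\Omega_k$. Take $s\in S_k$ as origin, and write points as $(w,z)\in T_s\times T_s^\perp$. For every $\Theta\geq1$ there is $C_\Theta$ such that, for $\sigma$ small enough,*
$$|f(w,z)|\le C_\Theta\qquad\text{for all complex }w,z\text{ with }\|w\|\le2\rho,\ \|z\|\le\Theta\sigma. \tag{8}$$
*Consequently, $|f(x')-f(x)|\le C|x'-x|_x$ for all $x\in\Omega_k$ and $x'\in\mathbb R^D$ with $|x'-x|_x\le1$.*

*Proof.* We replace the surface by an analytic graph, and then apply the maximum principle in the tangential and in the normal variables.

*An analytic graph inside the tube.* Use a cutoff to extend the local graph function $g$ to $\mathbb R^d$. It is unchanged on a ball of fixed radius, has bounded second derivatives, and satisfies $\|g(u)\|\le C\|u\|^2$.

Let $\chi$ be an even real Schwartz function on $\mathbb R^d$, with integral one and Fourier transform supported in the unit ball. By the Paley–Wiener theorem,
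$$|\chi(w)|\le C(1+\|w\|)^{-d-3}e^{\|\operatorname{Im}w\|},\qquad w\in\mathbb C^d.$$
Let $\beta=c_1\rho$, and let $G$ be the convolution of $g$ with $\beta^{-d}\chi(\cdot/\beta)$. The first moments of $\chi$ vanish, so on $\mathbb R^d$ we have $\|G-g\|\le C\beta^2$. Fix $c_1\le1$ so that this is at most $\sigma/2$. The function $G$ is entire, and
$$\|G(w)\|\le C(\|w\|^2+\beta^2)\,e^{\|\operatorname{Im}w\|/\beta}. \tag{9}$$
Put $r=\beta L/4$. For complex $\|w\|\le r$, (9) gives $\|G(w)\|\le C\sigma^{3/4}L^2\le\rho$.

Define $F(w,v)=f(w,G(w)+\sigma v)$. For complex $\|w\|\le r$ and $\|v\|_\infty\le1/\rho$, the argument of $f$ has norm at most $\rho L$. By (7),
$$\log|F(w,v)|\le bL,\qquad b=a/2+2. \tag{10}$$
Let $c_2=1/(2\sqrt D)$. For real $\|w\|\le r$ and real $\|v\|_\infty\le c_2$, the argument of $f$ lies in $\Omega_k$, so that $\log|F(w,v)|\le0$.

*Tangential variables.* Fix a real $v$ with $\|v\|_\infty\le c_2$. Let $w=u+iu'$, with $\|w\|\le2\rho$ and $u'\neq0$. The function
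$$t\mapsto\log|F(u+tu'/\|u'\|,v)|$$
is subharmonic on the disc $|t|\le r/2$. It is at most $bL$ there, and at most $0$ on the real diameter. In the upper half-disc, the harmonic measure of the arc seen from $i\|u'\|$ is $(4/\pi)\arctan(2\|u'\|/r)\le C/L$. Hence $\log|F(w,v)|\le C$.

*Normal variables.* Fix a complex $w$ with $\|w\|\le2\rho$. Let
$$\mathcal G(t)=\log\Big|t/c_2+\sqrt{t^2/c_2^2-1}\Big|$$
be the Green function of $\mathbb C\setminus[-c_2,c_2]$ with pole at infinity. It vanishes on the interval and is at least $L/2$ on the circle $|t|=1/\rho$. Consider a subharmonic function on that disc which is at most $C'\ge0$ on the interval and at most $bL$ on the circle. By the maximum principle, it is at most $C'+2b\,\mathcal G$.

We apply this to $\log|F|$ in each coordinate of $v$ in turn, using (10). We obtain
$$\log|F(w,v)|\le C+2b\sum_j\mathcal G(v_j),\qquad\|v\|_\infty\le1/\rho .$$
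By (9), $\|G(w)\|\le C\sigma$. So $v=(z-G(w))/\sigma$ has norm at most $\Theta+C$, and (8) follows. The last assertion follows from (8) with $\Theta=3$ and Cauchy's estimates. ∎

## Appendix B: Main Proofs

We work on the event of Lemma 3.

### B.1 Upper Bounds for the Embedding

Define $\mathcal E:\mathcal H\to\mathbb R^N$ by $(\mathcal Ef)_i=f(x_i)/\sqrt{D_i}$. Then $\mathcal E\mathcal E^*=Z$. Let $\lambda_j\ge\lambda$ be the eigenvalue of $u_j$, and put
$$\phi_j=\mathcal E^*u_j/\lambda_j,\qquad\Phi(x)=(\phi_1(x),\dots,\phi_M(x)).$$
The $\phi_j$ are orthogonal eigenfunctions of $\mathcal E^*\mathcal E$, with $\mathcal E\phi_j=u_j$ and $\|\phi_j\|_{\mathcal H}^2=1/\lambda_j$. In particular, $\Phi(x_i)$ is $\sqrt{D_i}$ times the $i$th row of $U$. Therefore
$$v_i=V(x_i),\qquad\text{where }V=\Phi/\|\Phi\|.$$
Lemma 6 will show that $\Phi$ does not vanish on $\Omega$.

**Lemma 5.** *If $\|f\|_{\mathcal H}\le\lambda^{-1/2}$ and $\|\mathcal Ef\|\le1$, then for all $x,y\in\Omega$,*
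$$|f(x)|\le C\omega,\qquad|f(y)-f(x)|\le C\omega\,(1\wedge|y-x|_x).$$

*Proof.* Let $m=1\vee\max_\Omega|f|$. Lemma 4 applies to $f/m$ on each tube, so it suffices to prove that $m\le C\omega$.

Suppose that $m>1$, and let $x^*\in\Omega$ attain the maximum. By Lemma 4, there is a constant $\gamma_1\in(0,1]$ such that $|f|\ge m/2$ on the ellipsoid $\{z:|z-x^*|_{x^*}\le\gamma_1\}$. Take $A$ so large that $\gamma_N\le\gamma_1$. By Lemma 3(a) and (c),
$$1\ge\|\mathcal Ef\|^2\ge c\,m^2\frac{N\rho^d}{N\epsilon^d}=c\,m^2/\omega^2 .\qquad∎$$

For any unit vector $\alpha\in\mathbb R^M$, the function $\langle\alpha,\Phi\rangle$ satisfies the hypotheses of Lemma 5. Taking the supremum over $\alpha$, we get, for $x,y\in\Omega$,
$$\|\Phi(x)\|\le C\omega,\qquad\|\Phi(y)-\Phi(x)\|\le C\omega\,(1\wedge|y-x|_x). \tag{11}$$

### B.2 Lower Bounds for the Embedding

Fix $y\in\Omega$. Let $R=R(z)=1+\|z-y\|/\rho$ and $q=2^{K-1}$. We call a polynomial $p$ *admissible* if
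$$|p(z)|\le CR^{3q}\ \text{ on }\Omega,\qquad|p(z)|\le C(R/\rho)^q\ \text{ on }\mathbb R^D. \tag{12}$$

**Lemma 6.** *We have $\|\Phi(y)\|\ge c\omega$. Moreover, let $x\in\Omega$, and let $p$ be admissible with $p(x)=0$ and $p(y)\ge\frac12(1\wedge\|x-y\|/\rho)$. Then*
$$\|V(x)-V(y)\|\ge c\,p(y).$$

*Proof.* Let $\psi$ be a real Schwartz function on $\mathbb R^D$, with $\psi(0)=1$ and Fourier transform supported in the unit ball. For an admissible $p$, put
$$f(z)=p(z)\,\psi((z-y)/\rho).$$
The first bound in (12), together with Lemma 3(b) and (c), gives
$$\|\mathcal Ef\|^2\le\frac C{N\epsilon^d}\sum_iR(x_i)^{-d-1}\le C/\omega^2.$$
The Fourier transform of $f$ is supported in the ball of radius $1/\rho$. So (6) and the second bound in (12) give
$$\|f\|_{\mathcal H}^2\le C\epsilon^{-D}e^{L/4}\rho^D\sigma^{-q}\le C\omega^{-2}\sigma^{-q-1/4}.$$
Since $a\ge q+2$, we have $\omega\sqrt\lambda\,\|f\|_{\mathcal H}\le C\sigma^{7/8}$.

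Write $f=f_1+f_2$, where $f_1$ is the orthogonal projection of $f$, in $\mathcal H$, onto the span of $\phi_1,\dots,\phi_M$. Then $f_1=\langle\alpha,\Phi\rangle$ with $\alpha_j=\langle\mathcal Ef,u_j\rangle$, so that $\|\alpha\|\le C/\omega$.

The remainder satisfies $\|f_2\|_{\mathcal H}\le\|f\|_{\mathcal H}$ and $\|\mathcal Ef_2\|\le\sqrt\lambda\,\|f\|_{\mathcal H}$. Thus Lemma 5 applies to $f_2/(\sqrt\lambda\,\|f\|_{\mathcal H})$. With $\mu=1\wedge\|x-y\|/\sigma$, it yields
$$\max_\Omega|f_2|\le C\sigma^{7/8},\qquad|f_2(y)-f_2(x)|\le C\sigma^{7/8}\mu. \tag{13}$$

First take $p=1$. Then $\langle\alpha,\Phi(y)\rangle\ge1/2$, so $\|\Phi(y)\|\ge c\omega$. This holds at every point of $\Omega$.

Now take $p$ as in the statement, and let $t=\|\Phi(y)\|/\|\Phi(x)\|$. By (11), $|t-1|\le C\mu$. Since $f(x)=0$,
$$\langle\alpha,\Phi(y)-t\Phi(x)\rangle=p(y)-\big(f_2(y)-f_2(x)\big)+(t-1)f_2(x)\ge p(y)-C\sigma^{7/8}\mu .$$
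The assumption on $p(y)$ gives $\mu\le2p(y)/\rho$. So the right-hand side is at least $(1-C\sigma^{3/8})\,p(y)\ge p(y)/2$. The left-hand side is at most
$$\|\alpha\|\,\|\Phi(y)\|\,\|V(y)-V(x)\|\le C\|V(y)-V(x)\|.\qquad∎$$

Combining (11) with Lemma 6, we obtain
$$\|V(y)-V(x)\|\le C\,(1\wedge|y-x|_x),\qquad x,y\in\Omega. \tag{14}$$
If $\|x-y\|\ge\rho$, the polynomial $p(z)=\langle z-x,y-x\rangle/\|y-x\|^2$ satisfies $|p|\le R$, $p(x)=0$ and $p(y)=1$. Hence
$$\|V(x)-V(y)\|\ge c\qquad\text{for }x,y\in\Omega\text{ with }\|x-y\|\ge\rho. \tag{15}$$

It remains to construct admissible polynomials for closer pairs. Let $\Delta_j=\operatorname{dist}(y,S_j)$, attained at $t_j\in S_j$. Then $y-t_j\perp T_{t_j}$. For $z\in\Omega_j$ we have $\Delta_j\le\|z-y\|+\sigma$, and so $\|z-t_j\|\le2\rho R$. By (4),
$$\|P_{t_j}^\perp(z-t_j)\|\le C\sigma R^2,\qquad z\in\Omega_j. \tag{16}$$
We say that $S_j$ is *near* $y$ if $\Delta_j\le\sigma^{1/4}/2$. We say that $y$ is *regular* if, for any two surfaces $S_i,S_j$ near $y$,
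$$\|P_{t_i}-P_{t_j}\|\le C(\Delta_i+\Delta_j)^{1/2}. \tag{17}$$

**Lemma 7.** *Let $x,y\in\Omega$.*

*(a) If $y$ is regular, then $\|V(x)-V(y)\|\ge c\,(1\wedge|x-y|_y)$.*

*(b) If at most two surfaces are near $y$, and $x,y$ lie in different tubes, then $\|V(x)-V(y)\|\ge c\,(1\wedge|x-y|_{x,y})$.*

*Proof.* By (15), we may assume that $0<\|x-y\|<\rho$. The surfaces of $x$ and $y$ are then near $y$.

On the tube of a surface that is not near $y$, we have $R\ge c\sigma^{-1/4}$, so that $R/\rho\le CR^3$. On such a tube the first bound in (12) follows from the second. We therefore need to check the first bound only on the near tubes.

Let $|\cdot|_*$ denote $|\cdot|_y$ in case (a) and $|\cdot|_{x,y}$ in case (b), and put $r=|y-x|_*$. Choose a linear functional $\Lambda$ with $|\Lambda|\le|\cdot|_*$ and $\Lambda(y-x)=r$. Let
$$p_0(z)=\Lambda(z-x)/(1\vee r).$$
Then
$$p_0(x)=0,\qquad p_0(y)=1\wedge r\ge\|x-y\|/\rho,\qquad|p_0(z)|\le1+|z-y|_y\le R/\rho .$$

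*Case (b).* Here we also have $|p_0(z)|\le|z-x|_x$. By (4), $|p_0|\le CR^2$ on both near tubes. So $p_0$ is admissible, and Lemma 6 applies.

*Case (a).* Number the near surfaces $0,1,\dots,J$ in order of increasing distance from $y$, so that
$$\Delta_0\le\sigma<\Delta_1\le\dots\le\Delta_J .$$
For $z\in\Omega_j$ and $0\le i,j\le J$, (16) and (17) give
$$\|P_{t_i}^\perp(z-y)\|\le\|P_{t_j}^\perp(z-t_j)\|+\Delta_j+\|P_{t_i}-P_{t_j}\|\,\rho R\le C(\sigma+\Delta_i+\Delta_j)R^2. \tag{18}$$
For $i\ge1$, define
$$h_i(z)=\frac{\langle z-t_i,\,y-t_i\rangle}{\Delta_i^2}=1+\frac{\langle z-y,\,y-t_i\rangle}{\Delta_i^2}.$$
Then $h_i(y)=1$, and $|h_i|\le R/\rho$ everywhere. Let
$$p=p_0\prod_{i=1}^Jh_i^{2^{i-1}}.$$
This is a product of $2^J\le q$ affine factors, so it satisfies the second bound in (12). On $\Omega_0$, every factor is bounded by $CR^2$, by (18).

Now consider $\Omega_j$ with $j\ge1$. We divide the factors into three groups.

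- The factor $p_0$ and the copies of $h_i$ with $i<j$ number $2^{j-1}$ in total. Each is bounded by $C(\Delta_j/\sigma)R^2$, by (18).
- The $2^{j-1}$ copies of $h_j$ are each bounded by $C(\sigma/\Delta_j)R^2$, by (16).
- The copies of $h_i$ with $i>j$ are each bounded by $CR^2$, by (18).

The powers of $\Delta_j/\sigma$ cancel, so $|p|\le CR^{2q}$ on $\Omega_j$. Thus $p$ is admissible. Since $p(x)=0$ and $p(y)=1\wedge r$, Lemma 6 applies. ∎

### B.3 Proof of Theorem 2

By (11), Lemma 6 and Lemma 3(c),
$$M=\sum_i\frac{\|\Phi(x_i)\|^2}{D_i}\asymp\frac{\omega^2}{\epsilon^d}=\sigma^{-d/2}.$$
The upper bound on distances is (14). When $D=d+1$, every point of $\Omega$ is regular by Lemma 1, and the lower bound is Lemma 7(a). ∎

### B.4 Proof of Theorem 1

*Within a cluster.* By Lemma 3(a) and (14), every point of $V(\Omega_k)$ is within $C\gamma_N$ of some $v_i$ with $x_i\in\mathcal X_k$. The set $V(\Omega_k)$ is connected. Hence these $v_i$ form a connected graph when pairs at distance at most $2C\gamma_N$ are joined.

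*Between clusters.* Let $x$ and $y$ lie in different tubes. If at least three surfaces are near $y$, the corresponding points $t_j$ are within $\sigma^{1/4}$ of one another. Then (G) implies that $y$ is regular, and Lemma 7(a) applies. Otherwise Lemma 7(b) applies. In both cases, Lemma 2 gives
$$\|V(x)-V(y)\|\ge c\,\gamma,\qquad\gamma=1\wedge\frac{\delta-2\sigma}\sigma .$$

Single linkage is therefore perfectly accurate provided that $c\gamma>2C\gamma_N$. We first fix $A$ so large that $2C\gamma_N<c$, which settles the case $\gamma=1$.

If $\tau<\sigma_N$, take $C_*\ge4A$. Then $\delta-2\sigma=\delta-2\tau-2\sigma_N\ge2\sigma_N\ge\sigma$, so that $\gamma=1$.

If $\tau\ge\sigma_N$, then $\sigma=\tau$ and $D'=D$. The hypothesis gives
$$\frac{\delta-2\sigma}\sigma\ge C_*\Big(\frac{\log N}{N\tau^{d/2}}\Big)^{1/D}=\frac{C_*}{C_0}\,\gamma_N,$$
which is enough when $C_*$ is large. ∎

### B.5 Proof of Proposition 2

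We may decrease $\delta$ so that $\delta=C_*\sigma^{K/(2K-2)}$. Then $3\sigma\le\delta\le\rho$. By the proof of Theorem 1 and (15), it suffices to show that $\|V(x)-V(y)\|\ge c$ whenever $x\in\Omega_k$, $y\in\Omega_\ell$, $k\ne\ell$ and $\|x-y\|<\rho$.

Define the norm
$$|v|_\dagger=\|P_yv\|/\rho+\|P_y^\perp v\|/\delta .$$
We claim that, for $j\ne\ell$, the distance in this norm from $y-t_j$ to $T_{t_j}$ is at least $c$. Suppose that $y-t_j=u+v$, with $u\in T_{t_j}$ and $|v|_\dagger=r\le1$. Since $y-t_j\perp T_{t_j}$, we have $\|u\|\le\|v\|\le r\rho$. By (5), the point $y-v=t_j+u$ is within $\sigma+r\delta+Cr^2\sigma$ of $S_\ell$, and within $Cr^2\sigma$ of $S_j$. These two distances add up to at least $\delta\ge3\sigma$, which forces $r\ge c$.

By the Hahn–Banach theorem, there is a linear functional $\Lambda_j$ that vanishes on $T_{t_j}$ and satisfies $\Lambda_j(y-t_j)=1$ and $|\Lambda_j|\le C|\cdot|_\dagger$. Let
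$$h_j(z)=\Lambda_j(z-t_j)=1+\Lambda_j(z-y).$$
By (4) and (16),
$$|h_j|\le CR^2\ \text{ on }\Omega_\ell,\qquad|h_j|\le C(\sigma/\delta)R^2\ \text{ on }\Omega_j,\qquad|h_j|\le C(\rho/\delta)R\ \text{ on }\mathbb R^D.$$

Put $Q=\prod_{j\ne\ell}h_j$. Then $Q(y)=1$ and $|Q|\le CR^{2(K-1)}$ on $\Omega_\ell$. On every other tube,
$$|Q|\le C\sigma\rho^{K-2}\delta^{1-K}R^K=C\,C_*^{1-K}R^K.$$
Since $R(x)\le2$, we have $|Q(x)|\le1/2$ when $C_*$ is large. The polynomial $p=Q-Q(x)$ is then admissible, with $p(x)=0$ and $p(y)\ge1/2$. Lemma 6 concludes the proof. ∎

## Appendix C: Proofs of the Negative Results

### C.1 Proof of Proposition 1

In a $(d+1)$-dimensional affine subspace, fix a smooth closed convex hypersurface whose top contains a flat cube, at height $0$. Take also its outer parallel surface at distance $2\delta$. Pack the cube with cells of side $h=c_1(\log N/N)^{1/d}$, and let $\delta=c_2h^2$.

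Let $\psi$ be a smooth function, supported in the interior of the unit cell and equal to one on a central subcube. Over each cell, displace both surfaces vertically by $\pm\delta$ times the rescaled $\psi$. The sign is the same for the two surfaces, and the signs of different cells are independent and uniform. For small $c_2$, the resulting surfaces belong to the model and are separated by at least $\delta$. Their volumes do not depend on the signs.

Present the points in random order. The posterior distribution of the labels and the signs is then uniform over the balanced configurations that are consistent with the data.

Call a point *ambiguous* if it is the only point over its cell on the flat top, lies over the central subcube, and has height $\delta$. Such a point comes either from the lower surface with sign $+$, or from the upper surface with sign $-$. Let $m_k$ be the number of ambiguous points in $\mathcal X_k$. Permuting the labels of the ambiguous points, and adjusting the signs of their cells, preserves consistency. So even a method that is told all the other labels succeeds with conditional probability at most $2/\binom{m_1+m_2}{m_1}$.

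With probability tending to one, each sign occurs in at least a third of the cells. Given such signs,
$$\mathbb E\,m_k\ge cN(1-Ch^d)^N\ge N^{3/4}$$
if $c_1$ is small. Moving one point changes $m_k$ by at most two. By the bounded differences inequality, $m_1$ and $m_2$ tend to infinity in probability. The probability of success therefore tends to zero. ∎

### C.2 Proof of Proposition 3

Here the constants may depend on $A$ and $\Theta$. Take the center of the cube as origin. Fix three smooth closed curves that meet only at the origin, and that coincide near it with the three coordinate axes. Translate them by $\delta e_3$, $\delta e_1$ and $\delta e_2$, respectively. They are then separated by $\delta$. We work on the event of Lemma 3.

Let $f=\langle\alpha,\Phi\rangle$ with $\|\alpha\|=1$. By (11) and (8), for each $k$ we have $|f|\le C\omega$ on the polydisc
$$\{z\in\mathbb C^3:\ |z_k|\le2\rho,\ \ |z_j|\le4\delta\text{ for }j\ne k\}.$$
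So the Taylor coefficients of $f$ at the origin satisfy
$$|f_\nu|\le C\omega\,(2\rho)^{-\nu_k}(4\delta)^{\nu_k-|\nu|},\qquad k=1,2,3. \tag{19}$$
Let $z$ satisfy $|z_1|\le t\rho$ and $|z_2|,|z_3|\le2\delta$, where $t\le1$. By (19) with $k=1$, the Taylor terms with $\nu_1\ge1$ add up to at most $C\omega t$. By (19) with $k=2$ or $k=3$, the other nonconstant terms add up to at most $C\omega\delta/\rho\le C\omega\rho$. Hence
$$\|\Phi(z)-\Phi(0)\|\le C\omega(t+\rho).$$
The same holds with the coordinates permuted.

Let $n=N\rho\asymp\log N$ and $t=n^{-3/4}$. Since $Nt\rho\to\infty$, with probability tending to one each cluster has a point in its corresponding box. By Lemma 6, there are then points of different clusters at embedded distance at most $Cn^{-3/4}$.

On the other hand, with probability tending to one only one curve is near $x_1$, so that $x_1$ is regular. The points have densities bounded by $C\sigma^{-2}$. The expected number of other points in the ellipsoid $\{z:|z-x_1|_{x_1}\le n^{-1/2}\}$ is therefore at most $CN\rho\,n^{-3/2}\to0$. By Lemma 7(a), with probability tending to one, $v_1$ is at distance at least $cn^{-1/2}$ from every other $v_i$.

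Single linkage thus merges two different clusters before it attaches $x_1$ to any point. ∎

### C.3 Proof of Proposition 4

Let $(g_x)$ be a centered Gaussian process with covariance $\mathsf k/\lambda$. At each data point $x$, let $Y_x$ be $g_x$ plus an independent standard normal variable. For a list of points $\mathcal A$, let $s(x\mid\mathcal A)=\operatorname{Var}(g_x\mid Y_{\mathcal A})$. By the Schur complement formula, the leverage of $x$ in the data set $\mathcal A\cup\{x\}$ is $s/(1+s)$, with $s=s(x\mid\mathcal A)$.

If $\varphi$ is a feature map for $\mathsf k$, then
$$s(x\mid\mathcal A)=\Big\langle\varphi_x,\Big(\lambda I+\sum_{y\in\mathcal A}\varphi_y\otimes\varphi_y\Big)^{-1}\varphi_x\Big\rangle\ge\frac{s(x\mid\emptyset)}{1+|\mathcal A|/\lambda}. \tag{20}$$

*Two uniform points.* We follow the pinning argument of [18, 21]. Let $\mathcal A_t$ consist of $t$ uniform points. Let $b_t(x,y)$ be the correlation of $g_x$ and $Y_y$ given $Y_{\mathcal A_t}$, taken to be zero if $\mathsf k(x,x)=0$. Adding $y$ to $\mathcal A_t$ multiplies $s(x\mid\mathcal A_t)$ by $1-b_t(x,y)^2$.

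We take logarithms, sum over $t$, and use (20). For independent uniform $x$ and $y$, this gives
$$\sum_{t=N}^{2N}\mathbb E\,b_t(x,y)^2\le L_0 .$$
Choose $N_0\in[N,2N]$ for which the corresponding term is at most $L_0/N$. Write $b=b_{N_0}$ and $\mathcal A=\mathcal A_{N_0}$.

*Two inliers.* The difference $x_2-x_1$ is isotropic, and its length has density at most $Cr^{d-1}$. Given this difference, $x_1$ has bounded density. So $(x_1,x_2)$ has density at most $C\|x_1-x_2\|^{d-D}$. Splitting at distance $r=(L_0/N)^{1/D}$ and using $|b|\le1$, we get
$$\mathbb E\,b(x_1,x_2)^2\le C\big(r^d+r^{d-D}L_0/N\big)=2C(L_0/N)^{d/D}=:\beta. \tag{21}$$

*All inliers.* Draw $2n$ inliers, and let $\Sigma$ be the correlation matrix of their $Y$ values given $Y_{\mathcal A}$. Its eigenvalues are at least $(1+1/\lambda)^{-1}\ge e^{-L_0}$, and $|\Sigma_{ij}|\le|b(x_i,x_j)|$ for $i\ne j$. For $t\ge e^{-L_0}$ we have $t-1-\log t\le4L_0(t-1)^2$. Since $\Sigma-I$ has trace zero,
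$$-\mathbb E\log\det\Sigma\le4L_0\,\mathbb E\|\Sigma-I\|_F^2\le16L_0n^2\beta .$$
By the chain rule for determinants, $-\log\det\Sigma=\sum_{j=1}^{2n}I_j$, where
$$I_j=\log\frac{1+s(x_j\mid\mathcal A)}{1+s(x_j\mid\mathcal A,x_1,\dots,x_{j-1})}\ge0 .$$
Conditioning reduces variance and the inliers are exchangeable, so $\mathbb EI_j$ is nondecreasing in $j$. Hence $\mathbb EI_n\le16L_0n\beta$. In the data set with $n$ inliers, $H_n^0-H_n\le1-e^{-I_n}\le I_n$. By exchangeability, this proves the first bound.

For the second bound, let $s_i^0=s(x_i\mid\mathcal A)$ and $s_1=s(x_1\mid\mathcal A,x_2,\dots,x_n)$. The conditional covariance matrix of $Y_{x_2},\dots,Y_{x_n}$ dominates the identity. Therefore
$$\frac{H_1^0-H_1}{H_1^0}\le\frac{s_1^0-s_1}{s_1^0}\le\sum_{j=2}^n(1+s_j^0)\,b(x_1,x_j)^2.$$
If every $H_j^0$ is at most $1/2$, then every $s_j^0$ is at most one. The result follows from (21). ∎
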